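# Fourier Phase Retrieval without Masks via Convex Programs in Three and More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that in three or more dimensions the lifted semidefinite program (PhaseLift) solves the classical Fourier phase retrieval problem from a single autocorrelation, with no mask, reference signal or sparsity. Two conditions are needed. The first is an explicit transversality condition, which every signal meets after an arbitrarily small change of its corner entries. The second is that the Fourier transform vanishes somewhere. Large random signals, whether complex, real or nonnegative, satisfy both with probability tending to one. More generally, we prove that the program identifies a $d$-dimensional convolution system with $M$ channels and $r$ sources from its correlations when $d\ge 2(r-M)+3$. The reconstruction error is linear in the noise. In two dimensions one spectral zero is no longer enough, but the program remains exact for random fields on sufficiently hollow annuli.

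## I. Introduction

In coherent diffraction imaging an object has to be reconstructed from its Fourier intensity, or equivalently from its autocorrelation. In one dimension this has exponentially many solutions. In higher dimensions almost every signal is determined up to trivial ambiguities [3], [4], and exact data can be inverted by factoring a polynomial [5], [6]. Convex methods began with PhaseLift [7], [8], which replaces the signal by a positive semidefinite matrix. The question of when this relaxation succeeds was raised in [7], where two-dimensional experiments with oversampling alone were unsuccessful.

To our knowledge, all later guarantees for Fourier data use further measurements or special structure. They require random masks [9], whose number was recently reduced to the optimal order [10], designed masks [11], a dominant reference impulse [12], or sparsity [13]; see the survey [14]. Jaganathan and Hassibi [2] split the signal into two parts and measured all auto- and cross-correlations. Walk, Jung, Pfander and Hassibi [1] proved that this program is exact whenever the two $z$-transforms are coprime and of full degree. Second-order subspace methods for blind system identification similarly rely on having more channels than sources [15].

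It is remarked in [1] that non-trivial ambiguities almost never occur in several variables. This suggests asking whether the convex program still needs the additional measurements there. We prove that from dimension three on it does not. In [1] common zeros of two polynomials destroy the dual certificate. Here the common zeros of a polynomial and its conjugate reciprocal supply it. In three dimensions they form a connected complex curve whose real points are the dark lines of the diffraction pattern, and every feasible matrix has to vanish along these lines. The same argument covers several channels and sources, with each additional channel worth two dimensions. The theorem of [1] is the case $(d,M,r)=(1,2,1)$.

Several ingredients are older. Real zeros were used for reconstruction from zero crossings [16] and to assist iterative phase retrieval [17], and small intensities underlie the null initialization of [18]. Constraining a Gram matrix by real zeros is standard for sums of squares [19]. Our transversality condition and the connectedness argument follow Khovanskii [20]. The division of the proof into a dual certificate and injectivity on a tangent space is that of [8], [21], [1].

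## II. Ambiguities and Common Zeros

Let $\Lambda\subset\mathbb Z^d$ be finite, with $N=|\Lambda|$. A system with $M$ channels and $r$ sources is a family of matrices $x_k\in\mathbb C^{M\times r}$, $k\in\Lambda$, which we stack into an $MN\times r$ matrix $x$. Its $z$-transform and conjugate reciprocal are
$$X(z)=\sum_{k\in\Lambda}x_kz^k,\qquad \tilde X(z)=\sum_{k\in\Lambda}\overline{x_k}\,z^{-k},\qquad z\in(\mathbb C^*)^d. \tag{1}$$
Likewise $V(z)\in\mathbb C^M$ denotes the transform of a vector $v\in\mathbb C^{MN}$. The data are the correlations
$$b_l=\sum_k x_{k+l}\,x_k^*\in\mathbb C^{M\times M}. \tag{2}$$
They are the coefficients of $X\tilde X^T$, which equals $XX^*$ on the unit torus $\mathbb T^d$.

For $M=r=1$ this is the Fourier intensity $|X|^2$. For $M=1$ it is an incoherent sum of $r$ diffraction patterns. In general it is the output spectrum of a convolution system driven by $r$ uncorrelated white sources.

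*Twin images.* We speak of the **twin case** if $M=1$ and $\Lambda=m-\Lambda$ for some $m\in\mathbb Z^d$. The conjugate reflection $(Jv)_k=\overline{v_{m-k}}$ then has transform $z^m\tilde V$ and preserves the intensity. The self-reciprocal vectors form a real Euclidean space $\mathcal R=\{v:Jv=v\}$, with $\mathbb C^N=\mathcal R\oplus i\mathcal R$.

In the twin case write $x=p+iq$, where $p,q$ have columns in $\mathcal R$, and set $B=(p\;\,q)$ and $s=2r$. In all other cases set $B=x$ and $s=r$.

**Definition 1 (Trivial ambiguities).** The trivial ambiguities of $x$ arise from $B\mapsto BO$, where the $s\times s$ matrix $O$ is real orthogonal in the twin case and unitary otherwise.

For $M=r=1$ these are the global phase and, if the support allows it, the conjugate reflection. Knowing $x$ up to trivial ambiguities is the same as knowing
$$K_0=BB^*.$$

**Definition 2 (Dark points).** A dark point of $x$ is a pair $(z,[u])\in\mathbb T^d\times\mathbb P^{M-1}$ with $u^TX(z)=0$.

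For $M=1$ a dark point is a zero of the measured intensity. For $r<M$ dark points always exist.

*Transversality.* Now let $\Lambda=P\cap\mathbb Z^d$, where $P$ is a convex polytope of dimension $d\geq1$ with integer vertices, for example a box. For $w\in\mathbb R^d$ let $P_w$ be the face on which $\langle w,\cdot\rangle$ is minimal, so that $P_0=P$. Let $X_w$ be the part of the first sum in (1) with $k\in P_w$. Let $\tilde X_w$ be the part of the second sum with $k\in P_{-w}$.

**Definition 3 (Transversal systems).** The system $x$ is transversal if, for every $w\in\mathbb R^d$, the $2r$ equations
$$u^TX_w(z)=0,\qquad u'^T\tilde X_w(z)=0 \tag{3}$$
have a Jacobian of rank $2r$ with respect to $(z,u,u')$ at every solution with $z\in(\mathbb C^*)^d$ and $u,u'\in\mathbb C^M\setminus\{0\}$.

These are finitely many conditions. For $M=r=1$ they say that $X$ and $\tilde X$ meet transversally, and that the same holds for the polynomials of opposite faces.

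**Lemma 1.** *Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Fix arbitrary values $x_k\in\mathbb F^{M\times r}$ at all points of $\Lambda$ that are not vertices of $P$. Then $x$ is transversal for all vertex values over $\mathbb F$ outside a proper real algebraic set.*

*Proof.* Let $\mathbb F=\mathbb C$. Regard the vertex coefficients of $X$ and of $\tilde X$ as independent complex parameters $t,t'$. Every face contains a vertex, so the derivative of (3) with respect to the parameters is onto. By generic smoothness [24, III.10.7], the rank condition holds outside the zero set of a nonzero polynomial in $(t,t')$. Such a polynomial does not vanish identically on $t'=\bar t$.

For $\mathbb F=\mathbb R$ use the same complex parameters $t$ in both polynomials. If $w\ne0$, the faces $P_w$ and $P_{-w}$ are disjoint, and the argument is unchanged.

If $w=0$, the two equations of a given column have parameter gradients $(z^ku)_k$ and $(z^{-k}u')_k$, where $k$ runs over the vertices. These are independent unless $z^{2k}$ is the same for all vertices, which happens for only finitely many $z$. At those points $X(z)$ and $\tilde X(z)$ have maximal rank for generic $t$. Then (3) has no solution there if $r\ge M$, and its derivative in $(u,u')$ has rank $2r$ if $r<M$. Finally, a nonzero polynomial in $t$ does not vanish at all real $t$. ∎

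## III. Deconvolution from Correlations via SDP

For a Hermitian $MN\times MN$ matrix $K$ with $M\times M$ blocks $K_{k,l}$, define
$$\mathcal A(K)_l=\sum_kK_{k+l,k},$$
so that $b=\mathcal A(xx^*)$. Let $e(z,u)\in\mathbb C^{MN}$ have blocks $\overline{z^ku}$. Then $e(z,u)^*v=u^TV(z)$, and for $z\in\mathbb T^d$
$$e(z,u)^*K\,e(z,u)=u^T\Big(\sum_l\mathcal A(K)_l\,z^l\Big)\bar u. \tag{4}$$

In the twin case we have $\mathcal A(JKJ)=\mathcal A(K)$ and $K_0=\frac12(xx^*+Jxx^*J)$. There we let $\mathcal H$ be the space of Hermitian matrices commuting with $J$, that is, the real symmetric operators on $\mathcal R$. Otherwise $\mathcal H$ is the space of all Hermitian matrices. The program is
$$\text{find }K\in\mathcal H\quad\text{s.t.}\quad\mathcal A(K)=b,\quad K\succeq0. \tag{5}$$
The matrix $K_0$ is feasible. The data fix $\operatorname{tr}K$, so adding the trace objective of PhaseLift changes nothing.

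The tangent space at $K_0$ is
$$T=\{BH^*+HB^*\}\subset\mathcal H,$$
where $H$ runs over all matrices of the size of $B$, with columns in $\mathcal R$ in the twin case.

### A. Polynomials Vanishing on the Dark Points

In this subsection we assume that $x$ is transversal, that it has a dark point, and that
$$d\ge2(r-M)+3,\qquad P\text{ is centrally symmetric if }r>M. \tag{6}$$
Let $C\subset(\mathbb C^*)^d\times\mathbb P^{M-1}\times\mathbb P^{M-1}$ be the solution set of (3) for $w=0$. It contains $(z,u,\bar u)$ for every dark point $(z,u)$. By transversality it is a complex manifold of dimension $d+2M-2-2r$. The inequality in (6) says exactly that this dimension is positive.

The columns of $B$ are linearly independent over $\mathbb C$. Indeed, a dependence among the columns of $x$, or of $x$ and $Jx$ in the twin case, would make the differentials of (3) dependent on $C$.

**Lemma 2.**

*(a) The variety $C$ is irreducible.*

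*(b) If $v\in\mathbb C^{MN}$ and $u^TV(z)$ vanishes on $C$, then $v\in\operatorname{range}B$.*

*(c) The map $\mathcal A$ is injective on $T$.*

The proof is in Appendix B, where a Koszul complex takes over the role of the Sylvester matrix in [1]. The program only sees the real points of $C$. The next lemma shows that they suffice.

**Lemma 3.** *If $u^TV(z)=0$ for all dark points in some neighbourhood of one dark point, then $v\in\operatorname{range}B$.*

*Proof.* Since $\tilde X(z)=\overline{X(1/\bar z)}$, the map
$$\tau(z,u,u')=(1/\bar z,\overline{u'},\bar u)$$
is an antiholomorphic involution of $C$. Its fixed points are the dark points.

At a fixed point choose holomorphic coordinates $\zeta_j$ on $C$ in which the differential of $\tau$ is complex conjugation. In the coordinates $\frac12(\zeta_j+\overline{\zeta_j\circ\tau})$, the map $\tau$ itself is complex conjugation. So the nearby dark points are the points with real coordinates.

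A holomorphic function vanishing on these points vanishes on an open subset of $C$. By Lemma 2(a), $u^TV(z)$ therefore vanishes on all of $C$, and Lemma 2(b) applies. ∎

### B. Main Result

**Theorem 1.** *Let $\Lambda=P\cap\mathbb Z^d$ and assume (6). If $x$ is transversal and has a dark point, then $K_0$ is the only solution of (5). Hence the program recovers $x$ up to trivial ambiguities.*

**Corollary 1 (PhaseLift without masks).** *Let $d\ge3$, and let $x\in\mathbb C^\Lambda$ be a transversal signal whose Fourier transform has a zero. If $P$ is not centrally symmetric, then*
$$\{K\succeq0:\mathcal A(K)=\mathcal A(xx^*)\}=\{xx^*\}.$$
*If $P$ is centrally symmetric, this set is the segment joining $xx^*$ to its twin $(Jx)(Jx)^*$.*

*Remark.* Entries other than the vertices may be zero, so only the convex hull of the support has to be known. For a centrally symmetric object even this can be read from the data, because the support of the autocorrelation has convex hull $P-P$.

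For $(d,M,r)=(1,2,1)$, transversality holds as soon as the two channels are coprime and the first and last coefficient vectors are nonzero. After padding the shorter channel with zeros, this gives Theorem 1 of [1]. For $d\ge3$ our theorem allows as many sources as channels, and for $d\ge5$ it allows more.

*Remark.* The dark point cannot be dropped from Corollary 1. The positive definite matrix $I/N$ has the same data as a unit impulse, and $\mathcal A$ is an open map onto its range. So every signal close to an impulse has a positive definite feasible matrix.

*Proof of Theorem 1.* We use the following criterion, which holds for every finite $\Lambda$ and is proved in Appendix A.

**Lemma 4.** *Let $B$ have independent columns, and suppose that*

1. *there is a matrix $W=\mathcal A^*(\lambda)\succeq0$ with $\|\lambda\|_2=1$ and $\ker W=\operatorname{range}B$;*
2. *$\mathcal A$ is injective on $T$.*

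*Let $\gamma$ be the smallest nonzero eigenvalue of $W$, and let $\sigma$ be the smallest singular value of $\mathcal A|_T$. Then every positive semidefinite $K\in\mathcal H$ satisfies*
$$\|K-K_0\|_F\le\kappa\,\|\mathcal A(K)-b\|_2,\qquad \kappa=\frac1\gamma+\frac1\sigma+\frac{\sqrt N}{\gamma\sigma}. \tag{7}$$

At a dark point, $e(z,u)$ is orthogonal to the columns of $x$. In the twin case it is also orthogonal to those of $Jx$. So it lies in $(\operatorname{range}B)^\perp$, and by Lemma 3 these vectors span that space. Choose dark points $(z_j,u_j)$ that give a basis, and put
$$W=\sum_{j=1}^{MN-s}e(z_j,u_j)\,e(z_j,u_j)^*. \tag{8}$$
Then $W\succeq0$ and $\ker W=\operatorname{range}B$. By (4), $\operatorname{tr}(WK)$ is a linear function of $\mathcal A(K)$, so $W$ lies in the range of $\mathcal A^*$. After scaling, $W$ satisfies the first condition of Lemma 4. The second condition is Lemma 2(c). Thus (7) holds, and it gives uniqueness. ∎

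*Proof of Corollary 1.* Only the twin case remains. If $K$ is feasible, then $\frac12(K+JKJ)$ solves (5) and so equals $K_0$. Hence $K\preceq2K_0$, and $K=BGB^*$ for a positive semidefinite $2\times2$ matrix $G$. Since $JKJ=B\bar GB^*$, we get $\operatorname{Re}G=I$. Therefore
$$G=\begin{pmatrix}1&-it\\ it&1\end{pmatrix},\qquad -1\le t\le1.$$
The endpoints give $xx^*$ and its twin, and both are feasible. ∎

## IV. Robustness and Random Signals

### A. Additive Noise

Given $b+\eta$, let $\hat K$ minimize $\|\mathcal A(K)-b-\eta\|_2$ over the positive semidefinite $K\in\mathcal H$. Let $\hat B\hat B^*$ be a best approximation of $\hat K$ of rank at most $s$, with the columns of $\hat B$ in $\mathcal R$ in the twin case.

**Theorem 2.** *Under the hypotheses of Theorem 1, for every $\eta$,*
$$\|\hat K-K_0\|_F\le2\kappa\|\eta\|_2,\qquad \min_O\|\hat BO-B\|_F\le\frac{4\sqrt2\,\kappa}{\sigma_{\min}(B)}\|\eta\|_2,$$
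*where $O$ is as in Definition 1.*

*Proof.* Comparison with $K_0$ gives $\|\mathcal A(\hat K)-b\|_2\le2\|\eta\|_2$, so (7) yields the first bound. It follows that $\|\hat B\hat B^*-K_0\|_F\le4\kappa\|\eta\|_2$.

By polar decomposition choose $U=\hat BO$ with $B^*U\succeq0$. Put $S=U+B$ and $E=U-B$. Then $S^*E$ is Hermitian and $S^*S\succeq B^*B$. Hence
$$\|UU^*-BB^*\|_F^2=\tfrac12\operatorname{tr}(S^*SE^*E)+\tfrac12\operatorname{tr}\big((S^*E)^2\big)\ge\tfrac12\sigma_{\min}(B)^2\|E\|_F^2,$$
which gives the second bound. ∎

*Remark.* The constant $\kappa$ depends on $x$, and we do not estimate its growth with $N$. No uniform bound should be expected, since the phase retrieval problem itself can be arbitrarily ill-conditioned [22].

### B. Dark Points Are Typical

**Theorem 3.**

*(a) Let $d\ge2(r-M)+3$, and let $\Omega\subset\mathbb R^d$ be a convex body, with $\Omega=-\Omega$ if $r>M$. On $\Lambda=n\Omega\cap\mathbb Z^d$ let $x=\mu+\xi$. Here $\mu$ is any deterministic system over $\mathbb F$ with $\|\mu\|_F^2=O(N)$. The entries of $\xi$ are i.i.d. with a fixed density on $\mathbb F$, mean zero and finite variance. Then the hypotheses of Theorem 1 hold with probability tending to one as $n\to\infty$.*

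*(b) Let $M=r=1$ and $d\ge3$. Let $x$ be standard complex Gaussian on an $n_1\times\dots\times n_d$ box, with all $n_j\ge2$ and $n_1$ even. Then the hypotheses of Theorem 1 fail with probability at most $2^{1-N/n_1}$.*

Part (a) includes, for example, voxels drawn uniformly from $[0,1]$. For an $8\times8\times8$ cube the bound in (b) is $2^{-63}$.

*Proof.* We take $P=\operatorname{conv}\Lambda$. Transversality holds almost surely by Lemma 1, so only a dark point is needed.

(b) Fix each $z_j$, $j\ge2$, at an $n_j$-th root of unity. This gives $N/n_1$ independent Gaussian polynomials in $z_1$ of degree $n_1-1$. If $X$ has no zero on $\mathbb T^d$, the argument principle shows that they all have the same number $\nu$ of roots in the unit disc. Reversing the coefficients preserves the distribution and replaces $\nu$ by $n_1-1-\nu\ne\nu$. So each value of $\nu$ has probability at most $1/2$, and the bound follows.

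(a) We may assume $r\ge M$. Let $\mathbb D$ be the closed unit ball of $\mathbb C^{r-M+1}$, placed in the first $2(r-M+1)$ coordinates of $\mathbb R^d$. Put
$$\Phi_0(t)=\begin{pmatrix}I_{M-1}&0\\0&t^T\end{pmatrix}\in\mathbb C^{M\times r},\qquad t\in\mathbb D.$$
There is $\epsilon>0$ such that every continuous $\Phi$ with $\|\Phi-\Phi_0\|_\infty<\epsilon$ loses rank somewhere in $\mathbb D$. Indeed, the Schur complement $S(t)$ of its upper left block satisfies $|S(t)-t|\le1$. Brouwer's theorem applied to $t\mapsto t-S(t)$ then gives a zero of $S$.

For $\theta\in\mathbb R^d/2\pi\mathbb Z^d$ define
$$\Phi^\theta_\mu(t)=N^{-1/2}\sum_k\mu_k\,e^{i\langle k,\theta+t/n\rangle},$$
and define $\Phi^\theta_\xi$ in the same way. Since $|k|/n$ is bounded, Parseval's identity bounds the average over $\theta$ of the squared Sobolev norm $\|\Phi^\theta_\mu\|^2_{H^{d+1}(\mathbb D)}$. So for at least half of all $\theta$, the function $\Phi_\mu^\theta$ lies in a fixed compact set $\mathcal C\subset C(\mathbb D)$. Similarly $\mathbb E\|\Phi^\theta_\xi\|^2_{H^{d+1}}$ is bounded, so the laws of $\Phi^\theta_\xi$ are tight in $C^1(\mathbb D)$.

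Fix $\ell$. For each $n$ choose $\theta_1,\dots,\theta_\ell$ successively from that half, so that all $\theta_i+\theta_j$, and all $\theta_i-\theta_j$ with $i\ne j$, stay at distance at least $\delta_\ell>0$ from zero. For any such frequency $\alpha$ and $|t|\le2$, summing geometric series along a suitable coordinate gives
$$N^{-1}\sum_{k\in\Lambda}e^{i\langle k,\alpha+t/n\rangle}=O(1/n).$$
So the cross-covariances and pseudo-covariances vanish in the limit. By Lindeberg's theorem, the $\Phi_\xi^{\theta_j}$ converge jointly to independent copies of a matrix field $G$. Its entries are independent circular Gaussian fields with covariance proportional to $\int_\Omega e^{i\langle y,t-t'\rangle}dy$.

The law of $G$ has full support in $C(\mathbb D)$. To see this, note that a measure on $\mathbb D$ annihilating an entry of $G$ has an entire Fourier transform that vanishes on $\Omega$, so the measure is zero. By compactness of $\mathcal C$,
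$$\pi_0=\inf_{\Psi\in\mathcal C}\Pr\big(\|G+\Psi-\Phi_0\|_\infty<\epsilon\big)>0.$$
Pass to subsequences along which the $\Phi_\mu^{\theta_j}$ converge. The portmanteau theorem then shows that the probability of having no dark point has limit superior at most $(1-\pi_0)^\ell$. Since $\ell$ is arbitrary, it tends to zero. ∎

### C. Two Dimensions

For $d=2$ and $M=r=1$ the common zeros are isolated, so one dark point no longer controls the others. Their number becomes important.

**Theorem 4.** *Let $M=r=1$, and let $\Lambda\subset\mathbb Z^2$ be a finite centrally symmetric set whose differences generate $\mathbb Z^2$.*

*(a) For almost every complex $x$ with at least $N-2$ dark points, $K_0$ is the only solution of (5), and (7) holds.*

*(b) On an $n\times2$ rectangle, almost every complex $x$ with fewer than $N-2$ dark points has other solutions.*

*(c) Let $\Lambda=\{k\in\mathbb Z^2:\rho n\le|k|\le n\}$ with $1/\sqrt3<\rho<1$. Let $x$ have i.i.d. entries with a fixed density on $\mathbb C$, mean zero and finite variance. Then $K_0$ is the only solution with probability tending to one.*

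*Proof.* (a) The points $(z^k)_{k\in\Lambda}$ fill a dense part of an irreducible surface spanning $\mathbb P^{N-1}$. A general hyperplane section is an irreducible curve spanning that hyperplane [25, Prop. 18.10]. By the general position theorem [26, III.1], any $N-2$ points of a general hyperplane section of this curve are linearly independent.

The pairs $(x,Jx)$ form a real form of $\mathbb C^N\times\mathbb C^N$, so almost all of them are general in this sense. Then (8), formed from any $N-2$ dark points, has kernel $\operatorname{range}B$.

For almost every $x$, the transforms $g_1,g_2$ of $p,q$ are coprime and have Newton polygon $\operatorname{conv}\Lambda$. If $\mathcal A(BH^*+HB^*)=0$, the transforms of the columns of $H$ satisfy $g_1h_1+g_2h_2=0$. So $(h_1,h_2)=c\,(g_2,-g_1)$ for a Laurent polynomial $c$. Comparing Newton polygons shows that $c$ is constant, and self-reciprocity makes it real. Hence $BH^*+HB^*=0$, and Lemma 4 applies.

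(b) Write $X=R_0(z_1)+z_2R_1(z_1)$, and put $\Delta=|R_1|^2-|R_0|^2$ on the unit circle. For almost every $x$, the Laurent polynomial $\Delta$ has $2n-2=N-2$ simple roots, and those on the circle correspond one-to-one to the dark points.

If a root $\zeta$ lies off the circle, then $\Delta=|z_1-\zeta|^2\Delta_0$ with a real trigonometric polynomial $\Delta_0$. For small $\epsilon>0$ the matrix
$$\begin{pmatrix}|R_0|^2+\epsilon\Delta_0&R_0\overline{R_1}\\ R_1\overline{R_0}&|R_1|^2-\epsilon\Delta_0\end{pmatrix}$$
has nonnegative trace and determinant $\epsilon\Delta_0^2\,(|z_1-\zeta|^2-\epsilon)\ge0$. By the matrix Fejér–Riesz theorem it equals $YY^*$ for a matrix polynomial $Y$ of degree at most $n-1$.

The columns of $Y$, read as $n\times2$ images, give a matrix $K\succeq0$ with data $b$. On the twin segment the upper left entry differs from $|R_0|^2$ by a constant multiple of $\Delta$, so $K$ is not on that segment. By the proof of Corollary 1, its symmetrization is a solution of (5) other than $K_0$.

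(c) Use the notation of the previous proof, with $\mu=0$, with $\Omega$ the annulus and with $\mathbb D$ the unit disc. The exponential sum estimate still holds, because $\Omega$ is a difference of two discs. Let $\nu(\Phi)$ count the zeros of $\Phi$ in $\mathbb D$. If $x$ has $Z$ dark points, the average of $\nu(\Phi^\theta_\xi)$ over $\theta$ is $Z/(4\pi n^2)$.

Almost surely the zeros of $G$ are nondegenerate and avoid $\partial\mathbb D$, so $\nu$ is continuous at $G$ in $C^1$. The Kac–Rice formula [27, Ch. 6] gives
$$\mathbb E\,\nu(G)=\tfrac12\sqrt{\det\Sigma}=\frac{1+\rho^2}{8},$$
where $\Sigma=\frac14(1+\rho^2)I$ is the covariance of the uniform distribution on $\Omega$.

For almost all $(\theta,\theta')$, the pair $(\Phi_\xi^\theta,\Phi_\xi^{\theta'})$ converges in $C^1$ to two independent copies of $G$. By dominated convergence, for each fixed $\ell$ the average of $\min(\nu,\ell)$ over $\theta$ converges in mean square to $\mathbb E\min(\nu(G),\ell)$. Letting $\ell\to\infty$ gives, in probability,
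$$Z\ge\big(\tfrac\pi2(1+\rho^2)-o(1)\big)n^2.$$
Since $N\sim\pi(1-\rho^2)n^2$ and $\rho^2>1/3$, we get $Z\ge N$ with probability tending to one. Now (a) applies. ∎

*Remark.* For $n\ge3$, all $n\times2$ images near $R_0=1$, $R_1=1+z_1$ have exactly two dark points. By (b), Corollary 1 is therefore false for $d=2$. For Gaussian $n\times n$ images the Kac–Rice formula gives $\frac\pi6(N-1)$ dark points on average. This is too few for (a), and we leave that case open.

## V. Conclusion

From dimension three on, the plain semidefinite relaxation of Fourier phase retrieval is exact for every transversal signal with a spectral zero, and hence for typical large random signals. This result and the two-channel theorem of [1] are instances of the single condition $d\ge2(r-M)+3$. It remains to determine the growth of $\kappa$ for random signals and to decide the case of square images.

## Appendix A. Proof of Lemma 4

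Let $Q=B(B^*B)^{-1}B^*$ and $\Pi=I-Q$. In the twin case both commute with $J$. Put $E=K-K_0$ and $\varepsilon=\|\mathcal A(E)\|_2$, and split $E=E_T+E_\perp$ with
$$E_\perp=\Pi E\Pi=\Pi K\Pi\succeq0.$$
Then $E_T=BH^*+HB^*$ for $H=(I-Q/2)EB(B^*B)^{-1}$, so $E_T\in T$.

From $W\succeq\gamma\Pi$ and $WK_0=0$ we get
$$\gamma\|E_\perp\|_F\le\gamma\operatorname{tr}E_\perp\le\operatorname{tr}(WK)=\operatorname{tr}(WE)=\langle\lambda,\mathcal A(E)\rangle\le\varepsilon.$$
Each block of $\mathcal A(E_\perp)$ is a sum of at most $N$ blocks of $E_\perp$, so $\|\mathcal A(E_\perp)\|_2\le\sqrt N\|E_\perp\|_F$. Therefore
$$\sigma\|E_T\|_F\le\|\mathcal A(E_T)\|_2\le\varepsilon+\sqrt N\,\varepsilon/\gamma.$$
Adding the bounds for $E_T$ and $E_\perp$ gives (7). ∎

## Appendix B. The Koszul Complex

Here we prove Lemma 2. Besides the basic theory of toric varieties [23], we need one vanishing theorem.

**Theorem 5 (Batyrev–Borisov [23, Thm. 9.2.7]).** *Let $D$ be a nef torus-invariant Cartier divisor on a complete toric variety, with polytope $P_D$. Then $H^i(\mathcal O(-D))=0$ for all $i\ne\dim P_D$.*

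### A. Compactification

Choose a smooth projective toric variety $\mathcal Y$ whose fan refines the normal fans of $P$ and $-P$. Let $D$ and $D'$ be the nef divisors of these two polytopes. On $\mathcal Y\times\mathbb P^{M-1}\times\mathbb P^{M-1}$ put
$$L=\mathcal O(D)\boxtimes\mathcal O(1)\boxtimes\mathcal O,\qquad L'=\mathcal O(D')\boxtimes\mathcal O\boxtimes\mathcal O(1).$$
The global sections of $L$ are exactly the forms $u^TV(z)$ with $v\in\mathbb C^{MN}$. The components $f_1,\dots,f_r$ of $u^TX$ are sections of $L$. The components $f'_1,\dots,f'_r$ of $u'^T\tilde X$ are sections of $L'$. Let $\bar C$ be the zero scheme of these $2r$ sections.

Take a cone of the fan, a vector $w$ in its relative interior, and a vertex $k_0$ of $P_w$. On the chart of this cone, $z^{k_0}$ trivializes $\mathcal O(D)$. The function $z^{k-k_0}$ vanishes on the corresponding torus orbit unless $k\in P_w$. The same holds for $D'$.

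So on this orbit, which is a quotient of $(\mathbb C^*)^d$, our sections restrict to the equations (3) up to monomial factors. By transversality their differentials are independent at every common zero. Hence $\bar C$ is smooth, and in particular reduced, of codimension $2r$. It contains $C$ as a nonempty open subset.

### B. Vanishing

We claim that
$$H^{\alpha+\beta}(L^{-\alpha}L'^{-\beta})=0\qquad(0\le\alpha,\beta\le r,\ \ \alpha+\beta\ge1), \tag{9}$$
$$H^{\beta-1}(LL'^{-\beta})=H^{\beta-1}(L'L^{-\beta})=0\qquad(2\le\beta\le r). \tag{10}$$

If $\alpha,\beta\ge1$, the polytope of $L^\alpha L'^\beta$ has dimension $d+2M-2$, which exceeds $2r$ by (6). If only one exponent is positive, the dimension is $d+M-1$, which then exceeds $r$. So Theorem 5 gives (9).

For (10), recall that $\mathcal O(1)$ on $\mathbb P^{M-1}$ has cohomology only in degree $0$, and $\mathcal O(-\beta)$ only in degree $M-1$. By the Künneth formula it suffices to show that
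$$H^{\beta-M}(\mathcal Y,\mathcal O(D-\beta D'))=0.$$

- For $\beta<M$ this is trivial.
- For $\beta=M$ the group is spanned by the monomials $z^m$ with $m-\beta P\subset P$. Since $\beta\ge2$, comparing volumes shows that there are none.
- For $\beta>M$ we have $r>M$, so $P$ is centrally symmetric and $D'$ is linearly equivalent to $D$. Theorem 5 applies to $(\beta-1)D$, because $\beta-M<d$.

The second half of (10) follows by symmetry.

The same description shows that $H^0(LL'^{-1})=H^0(L'L^{-1})=0$ outside the twin case. In the twin case, multiplication by $z^m$ is an isomorphism $L'\cong L$.

### C. Proof of Lemma 2

Put $\mathcal K_j=\bigwedge^j\big((L^{-1})^{\oplus r}\oplus(L'^{-1})^{\oplus r}\big)$. Since $\bar C$ has codimension $2r$, the Koszul complex
$$0\to\mathcal K_{2r}\to\dots\to\mathcal K_1\to\mathcal K_0\to\mathcal O_{\bar C}\to0$$
is exact. Let $\mathcal Z_i$ be the image of $\mathcal K_{i+1}$ in $\mathcal K_i$, and let $\mathcal Z_{-1}=\mathcal O_{\bar C}$. Thus $\mathcal Z_0$ is the ideal sheaf of $\bar C$, and $\mathcal Z_1$ is the sheaf of relations among our sections.

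Consider the three pairs
$$(i,\mathcal F)=(0,\mathcal O),\quad(1,L),\quad(2,LL').$$
For $j>i$, each summand of $\mathcal K_j\otimes\mathcal F$ is either a bundle from (9) with $\alpha+\beta=j-i$, or a bundle from (10) with $\beta-1=j-i$. Hence $H^{j-i}(\mathcal K_j\otimes\mathcal F)=0$ for all $j>i$.

The sequences $0\to\mathcal Z_j\to\mathcal K_j\to\mathcal Z_{j-1}\to0$ now give injections
$$H^1(\mathcal Z_i\otimes\mathcal F)\hookrightarrow H^2(\mathcal Z_{i+1}\otimes\mathcal F)\hookrightarrow\cdots,$$
and this chain ends in zero. Consequently, in all three cases,
$$H^0(\mathcal K_i\otimes\mathcal F)\to H^0(\mathcal Z_{i-1}\otimes\mathcal F)\quad\text{is onto.} \tag{11}$$

(a) For $i=0$, (11) says that every regular function on $\bar C$ is constant. So $\bar C$ is connected. Being smooth, it is irreducible, and $C$ is dense in it.

(b) A section of $L$ that vanishes on $C$ vanishes on the reduced scheme $\bar C$. By (11) with $i=1$, it equals $\sum c_jf_j+\sum c'_jf'_j$ with constants $c_j$ and sections $c'_j$ of $LL'^{-1}$. Outside the twin case $c'_j=0$. In the twin case $c'_jf'_j$ is a constant multiple of the transform of the $j$-th column of $Jx$. In both cases $v\in\operatorname{range}B$.

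(c) Let $\mathcal A(BH^*+HB^*)=0$. Outside the twin case, let $h_j$ and $h'_j$ be the components of $u^TH(z)$ and $u'^T\tilde H(z)$. The assumption then reads
$$\sum_j\big(h'_jf_j+h_jf'_j\big)=0.$$
By (11) with $i=2$, this relation comes from $H^0(\mathcal K_2\otimes LL')$. Only the mixed summands have sections, and these are constants. So there is a matrix $c$ with
$$h_j=\sum_ic_{ij}f_i,\qquad h'_i=-\sum_jc_{ij}f'_j.$$
The first identity gives $H=Bc$, and the second gives $H=-Bc^*$. Hence $BH^*+HB^*=-BcB^*+BcB^*=0$.

In the twin case let $g_j$ and $h_j$, $1\le j\le2r$, be the transforms of the columns of $B$ and $H$. They are self-reciprocal, so the assumption reads $\sum_jg_jh_j=0$. Under $L'\cong L$, the $g_j$ arise from the $f_j,f'_j$ by an invertible constant matrix. So (11) gives $H=Bc$ with $c^T=-c$. The columns of $B$ are independent, and the columns of $B$ and $H$ lie in $\mathcal R$, so $c$ is real. Therefore $BH^*+HB^*=B(c^T+c)B^*=0$. ∎
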